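# A sharp three-mode Eckart–Young theorem for quaternion tensors at a prescribed gQt-rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Ming, Sun and Zhang proved that the truncated gQt-SVD is an optimal low gQt-rank approximation of a third-order quaternion tensor. They also introduced the multi-gQt-rank, which measures all three modes, but their approximation theorem controls only one mode. We prove an approximation theorem for all three. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the optimal one-mode errors at ranks $k_1,k_2,k_3$, and let $\varepsilon^2=\varepsilon_1^2+\varepsilon_2^2$. For a tensor of norm one and any $\delta>0$, we construct an approximation of multi-gQt-rank at most $(R,R,k_3)$ with squared error at most $\varepsilon_3^2+2\varepsilon\varepsilon_3+2\varepsilon^2+\delta$. The bound $R$ does not depend on the dimensions. It is polynomial in $k_1,k_2$ and quasi-polynomial in $k_3$. The approximation has a number of parameters linear in the dimensions. We show that the error formula is sharp, and that the degree of $R$ in $k_1,k_2$ must grow as a power of $1/\delta$.

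**Keywords:** quaternion tensor; gQt-SVD; multi-gQt-rank; low-rank approximation; Eckart–Young theorem

## 1 Introduction

This paper studies how well a third-order quaternion tensor can be approximated with low rank in all of its modes. Such tensors represent color videos, with one imaginary unit for each color channel.

For the Tucker rank, the question is answered by the higher-order SVD [1]. Truncating one mode does not raise the ranks of the others, so the modes can be treated in turn. A different family of decompositions starts from the t-SVD of Kilmer and Martin [2], which transforms one mode and factors the resulting slices. Its quaternion versions are the Qt-SVD [3] and the gQt-SVD of Qin, Ming, Sun and Zhang [4]. The approximation theorem of [4] says that the first $q$ terms of the gQt-SVD form a best approximation of gQt-rank at most $q$.

Theorems of this kind are now well understood when the transformed mode is fixed. Kilmer, Horesh, Avron and Newman [5] treated multiples of unitary transforms, and Mor [6] characterized the admissible transforms. Hoyos and Kileel [7] characterized the $*$-algebras and inner products for which optimal truncation holds, including quaternion tubes. Quasi-optimal Tucker and tensor train approximations over a fixed algebra appear in [7, 8].

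**Motivation.** The gQt-rank ignores two of the three modes. For this reason, following the multi-tubal rank of Yu, Zhang and Huang [9], the authors of [4] introduced the multi-gQt-rank and based their most accurate inpainting method on it. Their evidence for this model is that singular values decay in each mode separately. That gives three different approximations, each of low rank in one mode. It does not give a single approximation of low multi-gQt-rank. Truncating the modes in turn fails, because one truncation can raise the other ranks without bound (Theorem 4.2).

We know of no earlier theorem that controls all three of these ranks while keeping the gQt-rank, or the tubal rank, at its prescribed value. The multi-sided compression in [5] combines orientations without giving such control. In combinatorics, Karam [10] studied tensors whose slices have exactly bounded rank. Terry [11] and Gishboliner, Shapira and Wigderson [12] obtained homogeneous partitions of dense hypergraphs with simple links. These results do not give Frobenius-norm approximations of general tensors.

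**Contribution.** We construct an expansion that plays the role of the gQt-SVD and respects all three modes.

- Its $q$-th partial sum has gQt-rank at most $q$, and its other two ranks are bounded independently of the dimensions (Theorem 3.1). No incoherence, spectral gap or genericity is assumed.
- If the first two modes have exactly low rank, the optimal error of [4] is attained to any prescribed accuracy. The number of parameters is $O(n_1+n_2+n_3)$, compared with $qn_3(n_1+n_2)$ for the truncated gQt-SVD.
- In general we determine the exact worst-case cost of constraining the other two modes (Theorem 4.1). We also show that a rank bound of the form $k^{\mathrm{poly}(1/\delta)}$ is necessary, already at gQt-rank one (Theorem 4.2).

The proof uses three classical devices: shifted partitions [13], region growing [14] and length-squared sampling [15]. Its comparison of pairwise marginals is in the spirit of the extraction of common information from three random variables [16].

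Section 2 fixes notation and passes to Fourier coordinates. Section 3 states and proves the approximation theorem. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Preliminary

### 2.1 Quaternion matrices

Subspaces of $\mathbb H^n$ are right subspaces, and projections are orthogonal. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. The coordinate projection onto an index set $S$ is $\Pi_S$. A *piece* of a matrix is obtained by replacing some of its entries by zero.

We use the quaternion SVD [17] and its usual consequences. Multiplication by a projection does not increase any singular value. If $\operatorname{rank}K\le q$, then

$$\sum_{s\le q}\sigma_s(Z)^2\ge 2\langle Z,K\rangle-\|K\|_F^2,\qquad |\langle Z,K\rangle|\le\sqrt q\,\|Z\|\,\|K\|_F. \tag{1}$$

The first inequality restates the matrix Eckart–Young theorem.

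### 2.2 QDFT, gQt-rank and multi-gQt-rank

Fix a unit pure quaternion $\mu$. The normalized QDFT matrix $F_n$ has entries $n^{-1/2}\exp(-2\pi\mu(a-1)(b-1)/n)$. For $\mathcal A\in\mathbb H^{n_1\times n_2\times n_3}$, multiply every mode-$w$ fiber on the left by $F_{n_w}$. Let $\hat A_w^{(x)}$ be the slice of the result with $w$-th index $x$. Put

$$r_w(\mathcal A)=\max_x\operatorname{rank}\hat A_w^{(x)},\qquad \varepsilon_w(\mathcal A;q)^2=\sum_x\sum_{s>q}\sigma_s(\hat A_w^{(x)})^2 .$$

The multi-gQt-rank is $(r_1,r_2,r_3)$, and the gQt-rank is $r_3$. In this notation, [4, Theorem 3.6] says that

$$\min\{\|\mathcal A-\mathcal B\|_F:\ r_w(\mathcal B)\le q\}=\varepsilon_w(\mathcal A;q) \tag{2}$$

for $w=3$. The same slicewise argument applies to $w=1,2$.

### 2.3 Common Fourier coordinates

Let $\Phi\mathcal A$ be the tensor with frontal slices $F_{n_1}\hat A_3^{(l)}F_{n_2}$. The map $\Phi$ is a real-linear isometric bijection. For a tensor $\mathcal T$ with frontal slices $T_l$, define

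$$\varrho_1(\mathcal T)=\max_i\operatorname{rank}[T_l^*e_i]_l,\qquad \varrho_2(\mathcal T)=\max_j\operatorname{rank}[T_le_j]_l,\qquad \varrho_3(\mathcal T)=\max_l\operatorname{rank}T_l,$$

where $[v_l]_l$ is the matrix with columns $v_l$.

**Lemma 2.1.** *We have $\varrho_3(\Phi\mathcal A)=r_3(\mathcal A)$. For $w=1,2$, we have $r_w(\mathcal A)/4\le\varrho_w(\Phi\mathcal A)\le4r_w(\mathcal A)$.*

*Proof.* The first claim is immediate. Let $\nu$ be a unit pure quaternion orthogonal to $\mu$. Then $\nu z=\bar z\nu$ for $z\in\mathbb C_\mu=\mathbb R+\mathbb R\mu$. For matrices over $\mathbb C_\mu$,

$$(A+B\nu)(C+D\nu)=(AC-B\bar D)+(AD+B\bar C)\nu .$$

Hence the quaternion rank of $A+B\nu$ lies between one half of and twice $\max(\operatorname{rank}A,\operatorname{rank}B)$.

Write $\mathcal A=\mathcal A'+\mathcal A''\nu$ over $\mathbb C_\mu$. Let $\rho_w$ be the largest rank of a mode-$w$ slice of the mode-$w$ transforms of $\mathcal A'$ and $\mathcal A''$. We have

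$$F_{n_1}(A+B\nu)F_{n_2}=F_{n_1}AF_{n_2}+F_{n_1}B\bar F_{n_2}\nu .$$

So the two components of $\Phi\mathcal A$ are the three-dimensional Fourier transforms of $\mathcal A'$ and $\mathcal A''$, up to a permutation of the second index in the latter. Over $\mathbb C_\mu$, transforms in the other two modes preserve the ranks of mode-$w$ slices. Thus $r_w(\mathcal A)$ and $\varrho_w(\Phi\mathcal A)$ both lie in $[\rho_w/2,2\rho_w]$. ∎

## 3 Low Multi-gQt-Rank Approximation

### 3.1 The approximation theorem

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal A\in\mathbb H^{n_1\times n_2\times n_3}$, let $k_1,k_2,k_3$ be positive integers with maximum $k$, and let $0<\delta<1$. Put*

$$\varepsilon^2=\varepsilon_1(\mathcal A;k_1)^2+\varepsilon_2(\mathcal A;k_2)^2,\qquad R=(2k/\delta)^{C\delta^{-4}\log(2k_3/\delta)} .$$

*Then there are tensors $\mathcal E_1,\dots,\mathcal E_{k_3}$ of gQt-rank at most one such that every partial sum $\mathcal B_q=\mathcal E_1+\dots+\mathcal E_q$ has the following properties.*

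*(i) Its multi-gQt-rank is at most $(R,R,q)$.*

*(ii) Its error satisfies*
$$\|\mathcal A-\mathcal B_q\|_F^2\le\varepsilon_3(\mathcal A;q)^2+2\varepsilon\,\varepsilon_3(\mathcal A;q)+2\varepsilon^2+\delta\|\mathcal A\|_F^2 .$$

*(iii) It has a representation $(\Phi\mathcal B_q)_{ijl}=\sum_\alpha a_\alpha(i)\,g_\alpha(l)\,\overline{b_\alpha(j)}$ in which each index of each mode lies in the support of at most $R$ factors. In particular, the factors have at most $R(n_1+n_2+n_3)$ nonzero entries.*

Combining the theorem with (2) gives a comparison with the best approximation of given multi-gQt-rank.

**Corollary 3.1.** *For every $\mathcal C$ of multi-gQt-rank at most $(k_1,k_2,k_3)$,*
$$\|\mathcal A-\mathcal B_{k_3}\|_F^2\le(5+2\sqrt2)\|\mathcal A-\mathcal C\|_F^2+\delta\|\mathcal A\|_F^2 .$$

The proof divides each frontal slice into nearly orthogonal blocks and takes the SVD block by block. It then replaces the singular vectors by combinations of a few sampled fibers. The samples are shared by all frontal slices, and this is what bounds the other two ranks.

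### 3.2 Truncations and scales

We may assume $\|\mathcal A\|_F=1$. Put $\mathcal T=\Phi\mathcal A$ and delete its zero slices in every mode. They are restored as zero slices at the end. Let $\beta=c_0\delta$, where $c_0\le1/2$ is a small absolute constant, and set

$$d=\frac{4k}{\beta^2},\quad \eta=\frac{\beta^2}{k_3},\quad N=\Big\lfloor\frac2\eta\Big\rfloor\le\frac d2,\quad \gamma=d^{-6},\quad M=d^8,$$

$$G=\frac{4d^2}{\gamma^2},\qquad h=\Big\lceil\frac4{\beta^2}\Big\rceil,\qquad W=G^h .$$

Constants in $O(\cdot)$ are absolute. We regard the three index sets as disjoint. The letters $i,j,l$ denote rows, columns and frontal indices. The numbers $|T_{ijl}|^2$ form a probability distribution, whose marginals we denote by $p_i,p_j,p_l,p_{ij},p_{il},p_{jl}$.

Call a singular value of a matrix $Z$ *large* if its square is at least $\|Z\|_F^2/d$. Suppose that $P$ projects onto some left singular vectors with large singular values. Then $\operatorname{rank}P\le d$ and $P\preceq dZZ^*/\|Z\|_F^2$, so

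$$|(PZ)_{ab}|^2\le d\,\|Z^*e_a\|^2\|Ze_b\|^2/\|Z\|_F^2 .$$

Moreover, the rows and columns of $PZ$ are no longer than those of $Z$.

Let $V_j$ and $U_i$ project onto all left singular vectors with large singular values of $[T_le_j]_l$ and $[T_l^*e_i]_l$, respectively. Define $\mathcal X$ and $\mathcal Y$ by

$$X_le_j=V_jT_le_j,\qquad Y_l^*e_i=U_iT_l^*e_i .$$

Fix $q\le k_3$, and write $\varepsilon_3=\varepsilon_3(\mathcal A;q)$ and $\varepsilon_w=\varepsilon_w(\mathcal A;k_w)$ for $w=1,2$. Let $K_l$ consist of those among the first $q$ terms of the SVD of $T_l$ whose singular values are large. The tensor $\mathcal K$ enters only the analysis, so the construction does not depend on $q$. We have

$$|X_{ijl}|^2\le d\frac{p_{ij}p_{jl}}{p_j},\qquad |Y_{ijl}|^2\le d\frac{p_{ij}p_{il}}{p_i},\qquad |K_{ijl}|^2\le d\frac{p_{il}p_{jl}}{p_l}. \tag{3}$$

Dropping the singular values that are not large from among the first $4k$ costs at most a fraction $4k/d=\beta^2$ of the squared norm. Therefore

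$$\langle\mathcal T,\mathcal K\rangle=\|\mathcal K\|_F^2,\qquad 1-\|\mathcal K\|_F^2=\|\mathcal T-\mathcal K\|_F^2\le\varepsilon_3^2+\beta^2 . \tag{4}$$

By (2) and Lemma 2.1, also $\|\mathcal T-\mathcal Y\|_F\le\varepsilon_1+\beta$ and $\|\mathcal T-\mathcal X\|_F\le\varepsilon_2+\beta$.

For indices $x,y$ of different modes, define their *scale* by $s(x,y)=p_xp_y/p_{xy}\in(0,\infty]$. Given a shift $a\in\{0,\dots,h-1\}$, put $\lambda_m=G^{a+mh}$. The pair has *label* $m(x,y)=m\in\mathbb Z$ if

$$\lambda_m\le s(x,y)<\lambda_{m+1}/G .$$

Otherwise it is unlabelled. Scales with different labels differ by a factor of at least $G$.

A finite scale is unlabelled for exactly one shift, and pairs of infinite scale carry no mass. We can therefore fix the shift so that

$$\sum_{(i,l)\text{ unlabelled}}p_{il}+\sum_{(j,l)\text{ unlabelled}}p_{jl}+\sum_{(i,j)\text{ unlabelled}}\sum_l\big(|X_{ijl}|^2+|Y_{ijl}|^2\big)\le\frac4h\le\beta^2 . \tag{5}$$

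Set to zero the entries of $\mathcal X$ and $\mathcal Y$ with $(i,j)$ unlabelled, keeping the same names. Then (3) and the bounds on row and column lengths still hold, and

$$\|\mathcal T-\mathcal Y\|_F\le\varepsilon_1+2\beta,\qquad\|\mathcal T-\mathcal X\|_F\le\varepsilon_2+2\beta . \tag{6}$$

Let $X_l^m$ and $Y_l^m$ be the pieces of $X_l$ and $Y_l$ on which $m(i,j)=m$. Define a measure on indices by $\tau_x^m=p_x/\lambda_m$. Then

$$m(x,y)=m\quad\Longrightarrow\quad p_{xy}/p_y\le\tau_x^m\le Wp_{xy}/p_y . \tag{7}$$

In particular, if $y$ is fixed and $x$ ranges over one other mode, then

$$\sum_m\tau^m\{x:m(x,y)=m\}\le W . \tag{8}$$

The *left label* of entry $(i,j)$ is $m(i,j)$ in $X_l$ and $m(i,l)$ in $K_l$. Its *right label* is $m(i,j)$ in $Y_l$ and $m(j,l)$ in $K_l$. Pieces inherit these labels.

**Lemma 3.1.** *(i) The entries of $\mathcal X$ with $m(j,l)>m(i,l)$ have Frobenius norm at most $\gamma$. So do the entries of $\mathcal Y$ with $m(i,l)>m(j,l)$.*

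*(ii) Let each of $Z,Z'$ be a piece of $X_l$ or of $K_l$. Fix $j,j'$. Suppose that whenever $Z_{ij}$ and $Z'_{ij'}$ are both nonzero, their left labels are defined and different. Then*
$$\sum_i|Z_{ij}||Z'_{ij'}|\le\gamma\sqrt{p_{jl}p_{j'l}} .$$
*If the hypothesis holds for all $j=j'$, then $|\langle Z,Z'\rangle|\le\gamma p_l$. If it holds for all $j,j'$, then $\|Z^*Z'\|_F\le\gamma p_l$. The corresponding statements hold for rows, right labels, pieces of $Y_l$ or $K_l$, and the product $ZZ'^*$.*

*Proof.* If $m(j,l)>m(i,l)$, then $p_{jl}/p_j\le p_{il}/(Gp_i)$. By (3), the squared norm in (i) is at most

$$\frac dG\sum_{i,j,l}\frac{p_{ij}p_{il}}{p_i}=\frac dG\le\gamma^2 .$$

The argument for $\mathcal Y$ is symmetric.

For (ii), (3) gives $|Z_{ij}|^2\le d\,p_{jl}f(i)$, where $f(i)$ is $p_i/s(i,j)$ or $p_i/s(i,l)$. In either case $f$ is a probability vector. Define $f'$ likewise for $Z'$. On the relevant rows, $f$ and $f'$ differ by a factor of at least $G$, so $\sqrt{ff'}\le(f+f')/\sqrt G$. Summing over $i$ gives the factor $2d/\sqrt G=\gamma$. The remaining claims follow by summing over columns and by symmetry. ∎

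### 3.3 Clusters in a frontal slice

Let $\mathsf V$ be the set of all rows and columns. For each label $m$, define a symmetric relation $\sim_m$ on $\mathsf V$, with loops allowed, by

$$i\sim_mj\iff m(i,j)=m,\qquad j\sim_mj'\iff\tau^m\{i:m(i,j)=m(i,j')=m\}\ge\gamma^2/d .$$

No two rows are related. By (8) and Markov's inequality, every neighborhood has $\tau^m$-measure at most $\Delta=W+dW^2/\gamma^2$.

Let $\Gamma_m$ be the $0$–$1$ matrix of $\sim_m$, and put

$$\kappa_t^m=\Gamma_m\big(I+\gamma^{-2}\operatorname{diag}(\tau^m)\Gamma_m\big)^{t-1},\qquad \ell=1+\lceil2\beta^{-2}\log(2/\eta)\rceil .$$

These matrices are symmetric and entrywise nondecreasing in $t$. Write $x\approx_my$ if $\kappa_\ell^m(x,y)\ge1$. Induction gives $\sum_y\kappa_t^m(x,y)\tau_y^m\le\Delta(1+\Delta/\gamma^2)^{t-1}$. Hence

$$\tau^m\{y:y\approx_mx\}\le\Lambda:=\Delta(1+\Delta/\gamma^2)^{\ell-1}. \tag{9}$$

Neither relation depends on $l$.

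A *sample* is a random set containing each pair $(x,m)$ independently with probability $\pi_{x,m}=\min(1,M\tau_x^m)$. Here $x\in\mathsf V$, and $m$ ranges over the finitely many labels that occur. Draw independent samples $\Sigma_1,\dots,\Sigma_N$, to be used for every frontal slice.

Now fix $l$. Give $x\in\mathsf V$ the weight $\omega_x=p_{xl}/p_l$, so that the total weight is $2$. Put $\mathsf V_m=\{x:m(x,l)=m\}$. By (7), $\omega_x\le\tau_x^m$ on $\mathsf V_m$. Write $x\sim y$ if, for some $m$, both lie in $\mathsf V_m$ and $x\sim_my$.

Start with the *remainder* $\mathsf R=\bigcup_m\mathsf V_m$, and discard all other vertices. Round $n=1,2,\dots$ proceeds as follows.

1. Call a column $j\in\mathsf R$ *heavy* if $\omega\{x\in\mathsf R:x\sim j\}\ge\eta$. Choose the first heavy column $j_0$ with $(j_0,m(j_0,l))\in\Sigma_n$. If there is none, discard all heavy columns from $\mathsf R$ and stop.
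2. Put $L_1=\{x\in\mathsf R:x\sim j_0\}$ and
$$L_{t+1}=L_t\cup\big\{x\in\mathsf R:\omega\{y\in L_t:y\sim x\}\ge\gamma^2\big\}.$$
Take the first $t$ with $\omega(L_{t+1})\le(1+\beta^2)\omega(L_t)$.
3. Declare $L_t$ a *cluster* with center $j_0$ and label $m(j_0,l)$. Discard $L_{t+1}\setminus L_t$, and remove $L_{t+1}$ from $\mathsf R$.

Each cluster has weight at least $\eta$. So there are at most $N$ clusters, and no heavy column survives $N$ rounds. From now on, $\mathsf R$ is the final remainder and $\mathsf D=\mathsf D_l$ is the discarded set.

**Lemma 3.2.** *(i) The total discarded mass $z=\sum_l\sum_{x\in\mathsf D_l}p_{xl}$ satisfies $\mathbb Ez\le4\beta^2$.*

*(ii) Every column in $\mathsf R$ has neighbors of total weight less than $\eta$ in $\mathsf R$.*

*(iii) Every cluster $c$ satisfies $\sum_{x\in c}\omega_x\,\omega\{y\notin c\cup\mathsf D:y\sim x\}\le d\gamma^2$.*

*(iv) If $c$ has center $j_0$ and label $m$, then $c\subset\mathsf V_m$, and $x\approx_mj_0$ for all $x\in c$.*

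*Proof.* By (5), the initial discards contribute at most $\beta^2$ to $z$. Step 3 contributes at most $2\beta^2$. Conditionally on the earlier rounds, a heavy set of weight $u$ is missed by $\Sigma_n$ with probability at most $e^{-Mu}$. Since $ue^{-Mu}\le1/M$, step 1 contributes at most $N/M\le\beta^2$ in expectation. This proves (i). Part (ii) is the stopping rule.

When a cluster is formed, every vertex left in the remainder has neighbors of weight less than $\gamma^2$ in it. Thus the vertices left after $c$ contribute at most $2\gamma^2$ to the sum in (iii), and so does each earlier cluster. The total is at most $2N\gamma^2\le d\gamma^2$.

For (iv), the chosen $t$ satisfies $\eta(1+\beta^2)^{t-1}\le2$, so $t\le\ell$. Since $\omega\le\tau^m$ on $\mathsf V_m$, induction shows that $\kappa_t^m(j_0,x)\ge1$ on $L_t$. ∎

### 3.4 Blockwise SVD: a replacement for the gQt-SVD

Keep $l$ fixed. Write $T,X,Y,K,X^m,Y^m$ for the corresponding slices divided by $\sqrt{p_l}$. All have Frobenius norm at most one. Column $j$ of $X$ or $K$ has squared length at most $\omega_j$. Row $i$ of $Y$ or $K$ has squared length at most $\omega_i$. By (3) and (7),

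$$|X^m_{ij}|^2\le d\,\omega_j\tau_i^m,\qquad |K_{ij}|^2\le d\,\omega_i\omega_j . \tag{10}$$

Let $c$ be a cluster with label $m$, rows $I_c$ and columns $J_c$. Put $X_c=X^m\Pi_{J_c}$. Let $P_c$ project onto the left singular vectors of $X_c$ with singular values at least $1/d$. Let $Q_c$ project onto the right singular vectors of $P_cY^m$ with singular values at least $1/d$. Then $\|P_c\|_F\le d$ and

$$\|(I-P_c)X_c\|\le1/d,\qquad\|P_cY^m(I-Q_c)\|\le1/d . \tag{11}$$

Inverting the retained singular values gives

$$P_c=X_c\Psi_c,\qquad Q_c=(Y^m)^*P_c\Psi'_c,\qquad\|\Psi_c\|,\|\Psi_c'\|\le d . \tag{12}$$

**Lemma 3.3.** *Let $c$ have label $m$.*

*(i) $\|P_c(X-X^m)\|_F\le d\gamma$ and $\|(Y-Y^m)Q_c\|_F\le d\gamma$.*

*(ii) $\|P_cP_{c'}\|\le d^3\gamma$ for every other cluster $c'$.*

*(iii) Let $Z$ be a piece of $K$. If $Z$ vanishes on the rows in $c\cup\mathsf D$, then $\|P_cZ\|_F\le d^3\gamma$. If $Z$ vanishes on the columns in $c\cup\mathsf D$, then $\|ZQ_c\|_F\le d^3\gamma$.*

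*Proof.* Part (i) follows from (12) and Lemma 3.1(ii). So does (ii) when the labels differ.

Suppose that $c'$ also has label $m$. Entry $(j,j')$ of $X_c^*X_{c'}$ has modulus at most $\sqrt{\omega_j\omega_{j'}}$. If $j\not\sim j'$, then (10) improves this to $\gamma^2\sqrt{\omega_j\omega_{j'}}$. Lemma 3.2(iii) gives $\|X_c^*X_{c'}\|_F\le\gamma\sqrt{1+d}$, and (12) gives (ii).

For (iii), the part of $Z$ on rows outside $\mathsf V_m$ contributes at most $d\gamma$ to $\|P_cZ\|_F$, by (12) and Lemma 3.1(ii). The part on columns outside $\mathsf V_m$ contributes at most $d\gamma$ to $\|ZQ_c\|_F$. It remains to treat pieces supported on the rows, or on the columns, of $S=\mathsf V_m\setminus(c\cup\mathsf D)$. For $j\in J_c$, put $S_j=\{y\in S:y\sim j\}$.

In the row case, $X_ce_j$ vanishes on $S\setminus S_j$, so $\|Z^*X_ce_j\|^2\le\omega_j\,\omega(S_j)$. Lemma 3.2(iii) gives $\|X_c^*Z\|_F\le\sqrt d\,\gamma$. Hence $\|P_cZ\|_F\le d^{3/2}\gamma$.

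In the column case, put $y=(Y^m)^*X_ce_j$, so that $\|y\|\le\sqrt{\omega_j}$. Let $j'$ be a column in $S\setminus S_j$. The rows contributing to $y_{j'}$ have $\tau^m$-measure less than $\gamma^2/d$. By (10) and the Cauchy–Schwarz inequality, $|y_{j'}|\le\gamma\sqrt{\omega_j}\,\|Ye_{j'}\|$. Therefore

$$\|Zy\|\le\sqrt{\omega_j}\Big(\sqrt{\omega(S_j)}+\gamma\Big).$$

Summing squares over $j$ gives $\|Z(Y^m)^*X_c\|_F\le(\sqrt d+1)\gamma$. By (12), $\|ZQ_c\|_F\le d^2(\sqrt d+1)\gamma$. Since $d\ge16$, the total in either case is at most $d^3\gamma$. ∎

Pool the nonzero singular triplets of the matrices $P_cTQ_c$ over all clusters. Order them as $(\sigma_s,u_s,v_s)$ with $\sigma_1\ge\sigma_2\ge\cdots$. For $s\le k_3$, let $\bar{\mathcal E}_s$ have $l$-th frontal slice $\sqrt{p_l}\,\sigma_su_sv_s^*$, or zero if there is no $s$-th triplet. Put $\bar{\mathcal B}_q=\sum_{s\le q}\bar{\mathcal E}_s$.

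**Lemma 3.4.** *If $z=O(\beta^2)$, then for every $q\le k_3$,*
$$\|\mathcal T-\bar{\mathcal B}_q\|_F^2\le\varepsilon_3^2+2\varepsilon\varepsilon_3+2\varepsilon^2+O(\beta).$$

*Proof. Step 1: splitting $K$.* Let $K_c=\Pi_{I_c}K\Pi_{J_c}$. Divide the entries of $K$ outside these blocks into three pieces:

- $K^{(0)}$ contains those with $i\in\mathsf D$, or $j\in\mathsf D$, or $i\sim j$;
- $K^{(1)}$ contains the remaining ones with $m(i,l)>m(j,l)$;
- $K^{(2)}$ contains all the others.

Discarded rows and columns contribute at most $\omega(\mathsf D)$ to $\|K^{(0)}\|_F^2$. The other adjacent pairs with an end in a cluster contribute at most $Nd^2\gamma^2\le\beta^2$, by (10) and Lemma 3.2(iii).

For adjacent pairs inside $\mathsf R$, write $K=KQ$ with $Q$ a projection of rank at most $k_3$. If $S$ is the set of rows in $\mathsf R$ adjacent to a column $j\in\mathsf R$, then Lemma 3.2(ii) gives

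$$\|\Pi_SKe_j\|^2\le\|\Pi_SK\|_F^2\|Qe_j\|^2\le\eta\|Qe_j\|^2 .$$

These terms sum to at most $\eta k_3=\beta^2$. Thus

$$\|K^{(0)}\|_F^2\le\omega(\mathsf D)+2\beta^2 . \tag{13}$$

Now write $K=K^{(0)}+H_0+H_1+H_2$, where

$$H_0=\sum_cP_cK_cQ_c,\qquad H_1=K^{(1)}+\sum_cP_cK_c(I-Q_c),\qquad H_2=K^{(2)}+\sum_c(I-P_c)K_c .$$

*Step 2: near-orthogonality.* We claim that any two of the summands displayed above have inner product $O(d^3\gamma)$. The three summands of one cluster are exactly orthogonal, and so are $K^{(1)}$ and $K^{(2)}$.

Let $Z$ be $K^{(1)}$, $K^{(2)}$, or $K_{c'}$ with $c'\ne c$. Split it as $Z'+Z''$, where $Z'$ has rows outside $I_c$ and $Z''$ has columns outside $J_c$. Lemma 3.3(iii) shows that $Z$ has inner product of modulus at most $2d^3\gamma$ with each of $K_c$, $P_cK_c$ and $P_cK_cQ_c$. After expanding the summands, the only other products are between a matrix beginning with $P_c$ and one beginning with $P_{c'}$. Lemma 3.3(ii) bounds these, which proves the claim.

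There are $O(d)$ summands. Hence

$$|\langle H_a,H_b\rangle|=O(d^5\gamma)=O(\beta^2)\qquad(a\ne b). \tag{14}$$

Since $H_0+H_1+H_2$ is a piece of $K$, it follows that $\|H_a\|_F=O(1)$ for each $a$.

*Step 3: correlation with $X$ and $Y$.* We show that

$$|\langle X,H_2-K^{(2)}\rangle|+|\langle Y,H_1-K^{(1)}\rangle|=O(\beta). \tag{15}$$

For a cluster of label $m$, split $X=X^m+(X-X^m)$ and $Y=Y^m+(Y-Y^m)$. By (1) and (11), both

$$|\langle X^m,(I-P_c)K_c\rangle|\quad\text{and}\quad|\langle Y^m,P_cK_c(I-Q_c)\rangle|$$

are at most $\sqrt{k_3}\,\|K_c\|_F/d$. The sum of this bound over $c$ is at most $\sqrt{k_3N}/d\le\beta$.

By Lemma 3.1(ii), $|\langle X-X^m,K_c\rangle|\le\gamma$ and

$$|\langle Y-Y^m,P_cK_c\rangle|\le\|(Y-Y^m)K_c^*\|_F\|P_c\|_F\le d\gamma .$$

Lemma 3.3(i) bounds $|\langle X-X^m,P_cK_c\rangle|$ and $|\langle Y-Y^m,P_cK_cQ_c\rangle|$ by $d\gamma$. Summing over $c$ proves (15).

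*Step 4: summing over slices.* Multiply each slice by $\sqrt{p_l}$ to obtain tensors $\mathcal K^{(a)}$ and $\mathcal H_a$. By (13), $\|\mathcal K^{(0)}\|_F=O(\beta)$.

Lemma 3.1(i) gives $|\langle\mathcal Y,\mathcal K^{(1)}\rangle|\le\gamma$. Where $\mathcal X$ and $\mathcal K^{(2)}$ are both nonzero, either $m(j,l)>m(i,l)$ or $m(i,j)\ne m(i,l)$. The two parts of Lemma 3.1 therefore give $|\langle\mathcal X,\mathcal K^{(2)}\rangle|\le2\gamma$. With (15), both $\langle\mathcal Y,\mathcal H_1\rangle$ and $\langle\mathcal X,\mathcal H_2\rangle$ are $O(\beta)$.

Put $\mathcal H=\mathcal H_1+\mathcal H_2$ and $t=(\|\mathcal H_1\|_F^2+\|\mathcal H_2\|_F^2)^{1/2}$. By (6),

$$\langle\mathcal T,\mathcal H\rangle\le\varepsilon_1\|\mathcal H_1\|_F+\varepsilon_2\|\mathcal H_2\|_F+O(\beta)\le\varepsilon t+O(\beta).$$

By (14), $\|\mathcal H\|_F\le t+O(\beta)$. Using (14) again and then (4),

$$t^2=\langle\mathcal K,\mathcal H\rangle+O(\beta)\le(\varepsilon+\varepsilon_3)t+O(\beta).$$

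If $t>\varepsilon+\varepsilon_3$, then $\varepsilon(t-\varepsilon-\varepsilon_3)\le t(t-\varepsilon-\varepsilon_3)=O(\beta)$. So in all cases $\varepsilon t\le\varepsilon(\varepsilon+\varepsilon_3)+O(\beta)$. It follows that

$$\langle\mathcal T,\mathcal H_0\rangle\ge\|\mathcal K\|_F^2-\varepsilon(\varepsilon+\varepsilon_3)-O(\beta). \tag{16}$$

*Step 5: truncation.* In a normalized slice, put $Z=\sum_c\Pi_{I_c}P_cTQ_c\Pi_{J_c}$. Then $\langle Z,K\rangle=\langle T,H_0\rangle$. The matrix $Z$ is block diagonal, so its $s$-th singular value is at most the pooled value $\sigma_s$. By (1),

$$\sum_{s\le q}\sigma_s^2\ge2\langle T,H_0\rangle-\|K\|_F^2 .$$

Also $\langle T,u_sv_s^*\rangle=\sigma_s$. Triplets from the same cluster are orthogonal, and Lemma 3.3(ii) applies to the others. Thus

$$\Big\|T-\sum_{s\le q}\sigma_su_sv_s^*\Big\|_F^2\le1-\sum_{s\le q}\sigma_s^2+q^2d^3\gamma .$$

Multiply by $p_l$ and sum over $l$. By (16), the result is at most $1-\|\mathcal K\|_F^2+2\varepsilon(\varepsilon+\varepsilon_3)+O(\beta)$. Now apply (4). ∎

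### 3.5 Sampling: bounding the ranks in the other two modes

Draw three more independent samples $\Sigma',\Sigma'',\Sigma'''$. For a label $m$, let $S'$ be the diagonal matrix indexed by columns with entries $\mathbf 1[(j,m)\in\Sigma']/\pi_{j,m}$. Define $S''$ on columns from $\Sigma''$, and $S'''$ on rows from $\Sigma'''$, in the same way. The diagonal entry at $x$ has mean one and variance at most $1/(M\tau_x^m)$.

Let $(\sigma,u,v)$ be a triplet from a cluster $c$ of label $m$. By (12), we can write

$$u=X_c\xi,\qquad v=(Y^m)^*X_c\xi',\qquad\|\xi\|\le d,\quad\|\xi'\|\le d^2 .$$

Define

$$\tilde u=X_cS'\xi,\qquad\tilde v=(Y^m)^*S'''X_cS''\xi' . \tag{17}$$

**Lemma 3.5.** *Conditionally on $\Sigma_1,\dots,\Sigma_N$, we have $\mathbb E\|\tilde u\tilde v^*-uv^*\|_F^2=O(d^5/M)$.*

*Proof.* On $J_c$ we have $\|X_ce_j\|^2\le\omega_j\le\tau_j^m$. Hence $\mathbb E\|\tilde u-u\|^2\le d^2/M$. Likewise, $y=X_cS''\xi'$ satisfies $\mathbb E\|y-\mathbb Ey\|^2\le d^4/M$. By (10),

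$$\mathbb E|y_i|^2\le d\tau_i^m\|\xi'\|^2(1+1/M)\le2d^5\tau_i^m .$$

Conditioning on $y$ gives

$$\mathbb E\|\tilde v-v\|^2\le\sum_i\frac{\omega_i\,\mathbb E|y_i|^2}{M\tau_i^m}+\frac{d^4}M\le\frac{3d^5}M .$$

The vectors $\tilde u,\tilde v$ are independent and have means $u,v$. The required expectation is therefore at most $(1+d^2/M)(1+3d^5/M)-1$. ∎

*Proof of Theorem 3.1.* Replace each $u_sv_s^*$ by $\tilde u_s\tilde v_s^*$ to obtain tensors $\tilde{\mathcal E}_s$, with partial sums $\tilde{\mathcal B}_q$. Put $z'=k_3\sum_s\|\tilde{\mathcal E}_s-\bar{\mathcal E}_s\|_F^2$. Then

$$\max_q\|\tilde{\mathcal B}_q-\bar{\mathcal B}_q\|_F^2\le z',\qquad\mathbb Ez'=O(d^7/M)=O(\beta^2).$$

Let $V_{j,m}$ be the image of $\operatorname{range}V_j$ under the coordinate projection onto $\{i:m(i,j)=m\}$. Let $U_{i,m}$ be the image of $\operatorname{range}U_i$ under the coordinate projection onto $\{j:m(i,j)=m\}$. These spaces have dimension at most $d$. For every $l$, they contain $X_l^me_j$ and $(Y_l^m)^*e_i$, respectively.

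A *chain* is a tuple $(m;j,j_0,j',i)$ such that

$$(j,m)\in\Sigma',\qquad(j_0,m)\in\bigcup_n\Sigma_n,\qquad(j',m)\in\Sigma'',\qquad(i,m)\in\Sigma''',$$

$$j\approx_mj_0\approx_mj',\qquad m(i,j')=m .$$

The chain *touches* a row or frontal index $x$ if $m(x,j)=m$. It touches a column $x$ if $m(i,x)=m$.

By (17) and Lemma 3.2(iv), slice $l$ of $\tilde{\mathcal B}_q$ is a sum of matrices $ab^*$. In each of them, $a\in V_{j,m}$ and $b\in U_{i,m}$ for some chain touching $l$. Expand in fixed bases of these spaces. This gives

$$(\tilde{\mathcal B}_q)_{ijl}=\sum_\alpha a_\alpha(i)\,g_\alpha(l)\,\overline{b_\alpha(j)}, \tag{18}$$

with at most $d^2$ terms for each chain. The factors of a term vanish at all indices that its chain does not touch.

We next count the chains touching a fixed index. Start from the end of the chain that appears in the definition of touching. By (8), the choices of this end and of $m$ have total sampling probability at most $MW$. By (8) and (9), the other three members contribute factors at most $NM\Lambda$, $M\Lambda$ and $MW$, in some order. The four members come from independent samples. So the expected number of touching chains is at most

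$$R_0=NM^4W^2\Lambda^2 .$$

Call an index *overloaded* if more than $R_0/\beta^2$ chains touch it. Put $z''=\sum_{x\text{ overloaded}}p_x$, summing over all three modes. Markov's inequality gives $\mathbb Ez''\le3\beta^2$. Hence $z+z'+z''=O(\beta^2)$ with probability at least $1/2$. Fix such an outcome.

In each $\tilde{\mathcal E}_s$, set to zero all slices with an overloaded index. Let $\mathcal E_s$ be the image of the result under $\Phi^{-1}$. Then $r_3(\mathcal E_s)\le1$. The deletion raises the squared error of every partial sum by at most $z''$. Lemma 3.4 now gives

$$\|\mathcal A-\mathcal B_q\|_F^2\le\varepsilon_3^2+2\varepsilon\varepsilon_3+2\varepsilon^2+O(\beta).$$

This is (ii) when $c_0$ is small enough.

After the deletion, each index lies in the support of at most $d^2R_0/\beta^2$ factors in (18). This number also bounds $\varrho_1(\Phi\mathcal B_q)$ and $\varrho_2(\Phi\mathcal B_q)$. By Lemma 2.1, (i) and (iii) hold with $4d^2R_0/\beta^2$ in place of $R$. Finally,

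$$\log(4d^2R_0/\beta^2)=O(\ell\log W)=O\big(\delta^{-4}\log(2k_3/\delta)\log(2k/\delta)\big). \qquad ∎$$

**Remark 3.1.** The proof is a randomized algorithm that succeeds with probability at least $1/2$. It uses matrix SVDs, graph searches and sampling. The number of these operations is polynomial in $n_1n_2n_3$, $k$ and $1/\delta$.

## 4 Lower Bounds

### 4.1 A family of test tensors

Let $H$ be a real $n\times n$ matrix. Let $x_1(l),\dots,x_n(l)$ be functions of the frontal index $l$, which we regard as uniformly random. Rows and columns are indexed by pairs $(a,x)$ with $a\in[n]$. Define

$$T_l=n_3^{-1/2}\sum_{a,b}H_{ab}\,e_{(a,x_a(l))}e_{(b,x_b(l))}^{T},\qquad\mathcal A=\Phi^{-1}\mathcal T .$$

The entries of $\mathcal A$ lie in $\mathbb C_\mu$. So in every mode, its transformed slices have the same singular values as the slices of $\mathcal T$. In particular, $\|\mathcal A\|_F=\|H\|_F$ and $\varepsilon_3(\mathcal A;q)^2=\sum_{s>q}\sigma_s(H)^2$.

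Given $\mathcal B$, restrict slice $l$ of $\Phi\mathcal B$ to the rows and columns $(a,x_a(l))$, and multiply by $\sqrt{n_3}$. Call the resulting $n\times n$ matrix $Z_l$. Then

$$\operatorname{rank}Z_l\le r_3(\mathcal B),\qquad\|\mathcal A-\mathcal B\|_F^2\ge\mathbb E_l\|H-Z_l\|_F^2 . \tag{19}$$

**Lemma 4.1.** *Let $r_1(\mathcal B),r_2(\mathcal B)\le R$. Suppose that all conditional probabilities of $x_a$ given $x_b$ are at most $1/L$, or that the same holds with $a,b$ interchanged. Then*
$$|\mathbb E_l\operatorname{Re}(Z_l)_{ab}|\le2\sqrt{R/L}\,\|\mathcal B\|_F .$$

*Proof.* The expectation is the inner product of $\Phi\mathcal B$ with the tensor whose frontal slices are $n_3^{-1/2}e_{(a,x_a(l))}e_{(b,x_b(l))}^T$. The lateral slice $(b,x)$ of this tensor has orthogonal rows. In the first case, its squared operator norm is therefore at most $\Pr[x_b=x]/L$. By Lemma 2.1, the lateral slices of $\Phi\mathcal B$ have rank at most $4R$. Apply (1) and the Cauchy–Schwarz inequality. In the second case, use horizontal slices. ∎

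### 4.2 Sharpness of the error

**Theorem 4.1.** *Let $\alpha,\epsilon\ge0$ and $\rho>0$. There are $k_3$ and $\Theta$ such that, for every $R$, some tensor $\mathcal A$ satisfies*
$$\|\mathcal A\|_F=\Theta,\qquad\varepsilon_3(\mathcal A;k_3)=\alpha,\qquad\varepsilon_1(\mathcal A;1)^2+\varepsilon_2(\mathcal A;1)^2\le\epsilon^2,$$
*while every $\mathcal B$ of multi-gQt-rank at most $(R,R,k_3)$ satisfies*
$$\|\mathcal A-\mathcal B\|_F^2\ge\alpha^2+2\epsilon\alpha+2\epsilon^2-\rho .$$

Since $\Theta$ does not depend on $R$, the term $\delta\|\mathcal A\|_F^2$ can be made negligible in these examples. So the error formula of Theorem 3.1 cannot be lowered, whatever dimension-free rank bound is allowed.

*Proof.* Take $H=(\alpha+\epsilon)I-(\epsilon/n)\mathbf 1\mathbf 1^T$ and $k_3=n-1$. The smallest singular value of $H$ is $\alpha$. Let $l$ range over $[L]^n$, and let $x_a(l)$ be its prefix of length $a$.

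For $a\le b$, the value of $x_b$ determines $x_a$. So the terms with $a\le b$ have rank at most one in each lateral slice. Likewise, the terms with $a\ge b$ have rank at most one in each horizontal slice. If $H'$ is the off-diagonal part of $H$, then

$$\varepsilon_1(\mathcal A;1)^2+\varepsilon_2(\mathcal A;1)^2\le\|H'\|_F^2=\epsilon^2(1-1/n).$$

We may assume $\|\mathcal B\|_F\le\|H\|_F+\alpha+2\epsilon$, since otherwise the conclusion is immediate. By Lemma 4.1, $\mathbb E_l\langle H',Z_l\rangle\to0$ as $L\to\infty$, uniformly in such $\mathcal B$.

The diagonal part of $H$ is $(\alpha+\epsilon-\epsilon/n)I$, and every $Z_l$ is singular. Hence

$$\mathbb E_l\|H-Z_l\|_F^2\ge(\alpha+\epsilon-\epsilon/n)^2+\epsilon^2(1-1/n)-2\,\mathbb E_l\langle H',Z_l\rangle .$$

Choose $n$ large in terms of $\alpha,\epsilon,\rho$, then choose $L$ large, and apply (19). ∎

### 4.3 Growth of the rank bound

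**Theorem 4.2.** *There are absolute constants $c,\delta_0>0$ with the following property. For every $k\ge5$ and $0<\delta\le\delta_0$, there is a tensor $\mathcal A$ with $r_1(\mathcal A),r_2(\mathcal A)\le k$ such that*
$$r_3(\mathcal B)\le1,\qquad\|\mathcal A-\mathcal B\|_F^2\le\varepsilon_3(\mathcal A;1)^2+\delta\|\mathcal A\|_F^2$$
*imply $\max(r_1(\mathcal B),r_2(\mathcal B))\ge k^{c\delta^{-1/3}}$.*

*Proof.* Put $D=\lfloor(k-1)/2\rfloor$. Let $l=(y_1,\dots,y_{2n-1})$ range over $[D]^{2n-1}$, and let $x_a(l)=(y_a,\dots,y_{a+n-1})$. Given $x_b$, the variable $x_a$ is uniform on $D^{|a-b|}$ values.

Let $H$ be tridiagonal, with $2$ on the diagonal and $1$ next to it. Each row or column index of $\mathcal T$ then meets at most $2D+1$ indices of the other kind. Thus $r_1(\mathcal A),r_2(\mathcal A)\le k$.

The eigenvalues of $H$ are $\theta_s=2+2\cos(s\pi/(n+1))$. Its unit top eigenvector $v$ is proportional to $(\sin(a\pi/(n+1)))_a$. Write $H=H_1+H'$ with $H_1=\theta_1vv^T$.

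The matrix $H_1$ is a best rank-one approximation of $H_1+(\theta_1/\theta_2)H'$. So every $Z$ of rank at most one satisfies $2\langle H',Z\rangle\le(\theta_2/\theta_1)\|Z-H_1\|_F^2$. Consequently,

$$\|H-Z\|_F^2-\|H'\|_F^2\ge(1-\theta_2/\theta_1)\|Z-H_1\|_F^2 .$$

Since $1-\theta_2/\theta_1$ is of order $n^{-2}$ and $\|H\|_F^2\le6n$, the hypothesis and (19) give

$$\mathbb E_l\|Z_l-H_1\|_F^2=O(n^3\delta).$$

Let $J$ be the piece of $H_1$ with $a-b\ge n/4$. For large $n$, the norm $\|J\|_F$ is bounded below by a positive absolute constant, and $\sum_{a,b}|J_{ab}|\le4n$. Take $n=\lfloor c_1\delta^{-1/3}\rfloor$ with $c_1$ a small absolute constant. Then $\mathbb E_l\langle J,Z_l\rangle\ge\|J\|_F^2/2$.

On the other hand, $\|\mathcal B\|_F=O(\sqrt n)$. With $R=\max(r_1(\mathcal B),r_2(\mathcal B))$, Lemma 4.1 gives

$$\mathbb E_l\langle J,Z_l\rangle=O\big(n^{3/2}R^{1/2}D^{-n/8}\big).$$

Hence $R\ge c_2D^{n/4}/n^3\ge D^{n/8}$, where $c_2>0$ is absolute and $\delta_0$ is small enough. Since $D\ge k^{1/3}$, the theorem follows. ∎

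**Remark 4.1.** The truncated gQt-SVD satisfies the hypothesis of Theorem 4.2 for every $\delta$. So its ranks in the first two modes are unbounded, even on tensors with $r_1,r_2\le5$. For the same reason, one cannot take $\delta=0$ in Theorem 3.1.

## 5 Conclusions

We have extended the low-rank approximation theorem for the gQt-SVD from one mode to all three, without increasing the gQt-rank. The resulting expansion has a sharp error formula, dimension-free ranks and a number of parameters linear in the dimensions. It shows that decay of the singular values in each mode separately does imply closeness to one tensor of low multi-gQt-rank.

The result is asymptotic: our bound on $R$ is far too large for videos of ordinary size. For fixed $k_3$, the optimal exponent of $k$ lies between orders $\delta^{-1/3}$ and $\delta^{-4}\log(1/\delta)$. We have not determined it, nor whether the factor $\log k_3$ in the exponent can be removed.
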